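\documentclass[12pt]{article}

\usepackage{amssymb,amsmath}

\newtheorem{LL}{Lemma}
\newtheorem{TT}{Theorem}
\newtheorem{PP}{Proposition}
\newtheorem{RR}{Remark}

\newcommand{\C}{{\cal C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\nfld}{\mathbb{N}}
\newcommand{\zfld}{\mathbb{Z}}
\newcommand{\IU}{\boldsymbol{i}}
\newcommand{\ve}{\varepsilon}
\newcommand{\SGV}{S_\mathrm{GV}(\tau,q)}
\newcommand{\dfnt}{\stackrel{\mathrm{def}}{=}}
\newcommand{\eof}{\hspace*{\fill}~\(\Box\)\par\medskip}

\begin{document}

\title{\Large\bf Weighted orthogonal arrays beat the Gilbert--Varshamov bound over every sufficiently large alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
A weighted orthogonal array of strength \(t\) is a probability distribution on \(\zfld_q^n\), where \(\zfld_q=\{0,1,\dotsc,q-1\}\), under which any \(t\) coordinates are exactly uniform and independent. Write \(\beta_q(n,t)\) for the least size of the support of such a distribution, and put
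\(
S_q(\tau)=\limsup_{n\to\infty}\frac1n\log_q\beta_q(n,\lceil\tau n\rceil).
\)
The Gilbert--Varshamov bound for these arrays reads
\[
S_q(\tau)\leq \tau\log_q(q-1)+\tau\log_q\frac1\tau+(1-\tau)\log_q\frac1{1-\tau}\dfnt\SGV
\]
for \(0<\tau<1-q^{-1}\). It exceeds the trivial lower bound \(\tau\) by a quantity of order \(1/\log q\). For the dual problem of codes, Liang showed that the corresponding gap is at most a negative power of \(q\) for every large integer \(q\). The constructions used for codes do not give exact uniformity, and the same statement for arrays appears to have been known only for a set of integers \(q\) of density zero that contains no primes.

We prove that, with an absolute constant \(C\),
\[
S_q(\tau)\leq\tau+C\,\frac{\log q}{q^{1/8}}
\]
for every integer \(q\geq2\) and every \(\tau\in(0,1)\). Hence \(S_q(\tau)<\SGV\) on any given compact subinterval of \((0,1)\) once \(q\) is large. Our arrays have rational but unequal weights. They are mixtures of algebraic geometry codes over about \(q^{1/8}\) different alphabets of size close to \(q\). The errors caused by changing the alphabets cancel exactly, by means of a partition of unity into positive exponential polynomials of low degree.
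\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let \(q\geq2\) and \(n\geq t\geq1\) be integers, and let \(\zfld_q=\{0,1,\dotsc,q-1\}\). A {\em weighted orthogonal array} of strength \(t\) is a probability distribution \(\mu\) on \(\zfld_q^n\) whose projection to any \(t\) coordinates is the uniform distribution on \(\zfld_q^t\). Its {\em size} is the number of words \(x\) with \(\mu(x)>0\). If the weights \(\mu(x)\) are rational, clearing denominators gives an ordinary orthogonal array with repeated rows, and the size is the number of distinct rows. We write \(\beta_q(n,t)\) for the least size of a weighted orthogonal array of strength \(t\) in \(\zfld_q^n\), and study the rate function
\[
S_q(\tau)=\limsup_{n\to\infty}\frac1n\log_q\beta_q(n,\lceil\tau n\rceil),\qquad 0<\tau<1 .
\]
Since \(\beta_q(n,t)\geq q^t\), we have \(S_q(\tau)\geq\tau\).

These arrays are the weighted designs of the Hamming space, which are dual to codes in the theory of Delsarte \cite{delsarte} and Levenshtein \cite{levenshtein}. They are also the \(t\)-wise independent sample spaces used in derandomization \cite{koller}, and the positive cubature formulas of degree \(t\) on \(\zfld_q^n\) (see \cite{nozaki}). In both uses, the size is the number of points that have to be visited.

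Strength \(t\) is expressed by \(\sum_{i\leq t}\binom ni(q-1)^i\) linear equations in the weights. By Carath\'eodory's theorem, some nonnegative solution has at most that many nonzero weights (see Koller and Megiddo \cite{koller}). Thus
\begin{equation}
S_q(\tau)\leq \tau\log_q(q-1)+\frac{h(\tau)}{\log q}\dfnt\SGV
\label{eqn:GV}
\end{equation}
for \(0<\tau<1-q^{-1}\), where \(h(\tau)=-\tau\log\tau-(1-\tau)\log(1-\tau)\). We call (\ref{eqn:GV}) the Gilbert--Varshamov bound for weighted arrays. Indeed, \(1-\SGV\) is the Gilbert--Varshamov rate of codes of relative distance \(\tau\), and for a prime power \(q\) one also obtains (\ref{eqn:GV}) from the duals of Varshamov's linear codes \cite{varshamov}.

For special \(q\), algebraic curves do much better. If \(q\) is an even power of a prime, the work of Ihara \cite{ihara} and of Tsfasman, Vladut, and Zink \cite{tvz} in the early 1980s gives \(S_q(\tau)\leq\tau+1/(\sqrt q-1)\). The towers of Bassa, Beelen, Garcia, and Stichtenoth \cite{bbgs} give \(S_q(\tau)\leq\tau+O(q^{-1/3})\) for all prime powers other than primes. One can take products of such arrays, but every prime factor of the resulting \(q\) divides it at least twice, and only \(O(\sqrt N)\) integers up to \(N\) have this property. For prime \(q\), Serre's class field towers \cite{serre} leave a gap of order \(1/\log q\). Recent refinements of Varshamov's argument, such as \cite{yuan}, gain a factor polynomial in \(n\), which does not affect the rate.

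For arbitrary \(q\), Kuperberg, Lovett, and Peled \cite{klp} proved that there are orthogonal arrays with \((cqn/t)^{ct}\) rows, where \(c\) is an absolute constant. In 2024, Harvey and Sahami \cite{harvey} constructed arrays with \((cqn/t)^{35t}\) rows from algebraic geometry codes. Both results count rows with multiplicity, which is a more demanding problem, but neither improves (\ref{eqn:GV}).

More is known for codes. Let \(R_q(\delta)\) be the best asymptotic rate of \(q\)-ary codes of relative distance \(\delta\). In 1985, Zinoviev and Litsyn \cite{zinoviev} carried algebraic geometry codes to alphabets of other sizes by discarding symbols. In 2024, Liang \cite{liang} used Lenstra's number field codes, with many residue fields \(\FF_{p^2}\) of size close to \(q\), to prove that
\begin{equation}
R_q(\delta)\geq1-\delta-O\!\left(\frac{\log\log q}{q^{1/6}}\right)
\label{eqn:liang}
\end{equation}
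for all integers \(q\geq3\). So codes come within a negative power of \(q\) of the Singleton bound, however \(q\) factors. In this paper we ask whether the dual statement holds: {\em is \(S_q(\tau)-\tau\) bounded by a negative power of \(q\) for all large integers \(q\)?} We have not found this question in the literature, and we know of no earlier bound \(S_q(\tau)-\tau=o(1/\log q)\) for all \(q\), or for prime \(q\).

The difficulty is that strength is defined by equations. A code keeps its distance when unused symbols are added to its alphabet, whereas an array then fails to have even strength one. The obvious repair is to start with an array over \(Q\) symbols and apply, independently in each coordinate, a random map that sends the uniform distribution on \(Q\) symbols to the uniform distribution on \(\zfld_q\). If \(Q\) is coprime to \(q\), the bipartite graph of possible transitions is connected, so it has at least \(Q+q-1\) edges. The starting array has at least \(Q^t\) words. Multiplying by the average number of images of a word gives an estimate for the size which is no smaller than
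\[
Q^t\left(1+\frac{q-1}{Q}\right)^n\geq\binom nt(q-1)^t .
\]
The right-hand side has exactly the rate (\ref{eqn:GV}). Thus this count gains nothing, even when \(Q=q+1\) and the starting array is as small as possible.

\subsection{Main results}

The answer to the question is affirmative.

\begin{TT}
\label{thrm:main}
There is an absolute constant \(C>0\) with the following property. For every integer \(q\geq2\), every \(n\) that is sufficiently large in terms of \(q\), and every \(1\leq t\leq n\), there is a weighted orthogonal array of strength \(t\) in \(\zfld_q^n\), with rational weights, whose size is at most
\(
q^{\,t+Cnq^{-1/8}\log q}.
\)
In particular, for \(0<\tau<1\),
\begin{equation}
S_q(\tau)\leq\tau+C\,\frac{\log q}{q^{1/8}} .
\label{eqn:main}
\end{equation}
\end{TT}

Comparison with (\ref{eqn:GV}) gives the dual of Liang's improvement of the Gilbert--Varshamov bound.

\begin{TT}
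\label{thrm:GV}
Let \(0<\ve<\frac12\). For all but finitely many integers \(q\), the inequality
\[
S_q(\tau)<\SGV
\]
holds throughout \(\ve\leq\tau\leq1-\ve\).
\end{TT}

In analogy with the exponent \(\eta(\delta)\) introduced for codes in \cite{liang}, put
\[
\eta^\perp(\tau)=\liminf_{q\to\infty}\frac1{\log q}\log[S_q(\tau)-\tau]^{-1}.
\]
From (\ref{eqn:GV}) one obtains only \(\eta^\perp(\tau)\geq0\).

\begin{TT}
\label{thrm:growth}
For each \(\tau\in(0,1)\), we have \(\frac18\leq\eta^\perp(\tau)\leq1\).
\end{TT}

The new part of Theorem~\ref{thrm:growth} is the lower bound; the upper bound comes from the known dual Plotkin bound. All three theorems are unconditional. They concern the number of distinct rows, and our construction needs unequal weights. We do not know whether (\ref{eqn:main}) remains true for orthogonal arrays whose rows are counted with multiplicity.

The construction goes as follows. We convert an array over \(Q\approx q\) symbols by a map that is deterministic outside a small set \(B\subseteq\zfld_q\). This costs little in size, but it biases the result by a factor \(z^{j}\), where \(j\) is the number of coordinates in \(B\) and \(z\) depends on \(Q\). If the array has \(k\) units of strength to spare, its weights may also be multiplied by \(P(j)\), for a polynomial \(P\) of degree \(k\). No polynomial of low degree cancels the bias. We therefore use many alphabet sizes \(Q_a\) at once, and find {\em positive} polynomials of low degree with
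\begin{equation}
\sum_a P_a(j)z_a^{\,j}=1\qquad\mbox{for } j=0,1,\dotsc,n .
\label{eqn:idea}
\end{equation}
The sum of the reweighted arrays then has strength exactly \(t\). The use of many squares near \(q\) was suggested by \cite{liang}, where different fields serve different coordinates; here they serve different rows. Randomizing only the exceptional symbols of an algebraic geometry code is an idea of \cite{harvey}, where a single field of order \(1\) modulo \(q\) is used. The main new ingredient is (\ref{eqn:idea}).

Section~\ref{sec:curves} describes the arrays from curves and the change of alphabet. Section~\ref{sec:partition} establishes (\ref{eqn:idea}). In Section~\ref{sec:applicable} the two are combined into a bound whose hypotheses are purely arithmetic. Theorem~\ref{thrm:main} is proved in Section~\ref{sec:proofmain}, and the other two theorems in Section~\ref{sec:proofothers}.

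\section{Arrays from algebraic curves}
\label{sec:curves}

Let \(A\) be a finite set. A real function on \(A^n\) has {\em degree at most} \(s\) if it is a sum of functions each of which depends on at most \(s\) coordinates. Degrees are subadditive under products. A nonnegative function \(\mu\) on \(\zfld_q^n\) is a weighted orthogonal array of strength \(t\) if and only if
\begin{equation}
\sum_{x\in\zfld_q^n}\mu(x)f(x)=q^{-n}\sum_{x\in\zfld_q^n}f(x)
\label{eqn:strength}
\end{equation}
for all \(f\) of degree at most \(t\). Likewise, we say that a nonempty set \(\C\subseteq A^n\) has strength \(s\) if every function of degree at most \(s\) has the same average on \(\C\) as on \(A^n\). We allow \(s>n\), in which case \(\C=A^n\). If \(A\) is an abelian group, translating \(\C\) preserves its strength.

We use the following fact about modular curves, due to Ihara \cite{ihara} and Tsfasman, Vladut, and Zink \cite{tvz}; see \cite[Theorem~12]{harvey} for this form. {\em If \(p\), \(\ell\), and \(11\) are distinct primes, then \(X_0(11\ell)\) is a curve of genus \(\ell\) over \(\FF_{p^2}\) with at least \((p-1)(\ell+1)\) rational points.} The next lemma is its standard consequence.

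\begin{LL}
\label{lemma:AG}
Let \(w\geq13\), let \(m>1\) be an integer with no prime factor less than \(w\), and put \(Q=m^2\). There is an abelian group \(A\) of order \(Q\) such that, for all integers \(n\geq Q\) and \(s\geq1\), some set \(\C\subseteq A^n\) has strength \(s\) and
\[
|\C|\leq Q^{\,s+2n/(w-1)} .
\]
\end{LL}

{\em Proof:}
Let \(p\) be a prime factor of \(m\). By Bertrand's postulate there is a prime \(\ell\) with \(n/(p-1)<\ell\leq2n/(p-1)\). As \(n\geq p^2\), we have \(\ell>p>11\). Hence \(X_0(11\ell)\) has \(n+1\) distinct rational points \(R_0,\dotsc,R_n\) over \(\FF_{p^2}\).

Put \(D=(s+2\ell-1)R_0\). By the Riemann--Roch theorem, the space \(L(D)\) has dimension \(s+\ell\), and vanishing at any \(i\leq s\) of the points \(R_1,\dotsc,R_n\) lowers the dimension by exactly \(i\). Evaluation at those \(i\) points is therefore a surjective linear map. So the image \(\C_p\subseteq\FF_{p^2}^n\) of \(L(D)\) under evaluation at \(R_1,\dotsc,R_n\) has strength \(s\), and \(|\C_p|\leq(p^2)^{s+2n/(w-1)}\).

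Now take \(A=\prod_p\FF_{p^2}\) and \(\C=\prod_p\C_p\), where \(p\) runs over the prime factors of \(m\) with multiplicity.
\eof

We next move such an array to the alphabet \(\zfld_q\). Fix an integer \(r\) with \(1\leq r\leq q\), let \(B=\{0,1,\dotsc,r-1\}\), and for \(x\in\zfld_q^n\) put
\[
b(x)=|\{i\mid x_i\in B\}| .
\]
The function \(b\) has degree at most one.

\begin{PP}
\label{prop:change}
Let \(A\) be an abelian group of order \(Q>q-r\), and put \(z=1+(Q-q)/r\). Let \(P\) be a polynomial with rational coefficients, of degree at most \(k\), which is nonnegative on \(\{0,1,\dotsc,n\}\). If \(\C\subseteq A^n\) has strength \(t+k\), then there is a nonnegative rational-valued function \(\nu\) on \(\zfld_q^n\), supported on at most \(|\C|(1+r/Q)^n\) words, such that
\begin{equation}
\sum_{x\in\zfld_q^n}\nu(x)f(x)=\sum_{x\in\zfld_q^n}P(b(x))\,z^{b(x)}f(x)
\label{eqn:change}
\end{equation}
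for all \(f\) of degree at most \(t\).
\end{PP}

{\em Proof:}
We define a nonnegative rational matrix \(\kappa(u,v)\), with \(u\in A\) and \(v\in\zfld_q\). Match \(q-r\) elements of \(A\) bijectively with \(\zfld_q\setminus B\), and put \(\kappa=1\) on the matched pairs. Number the remaining \(r'=Q-q+r=rz\) elements of \(A\) as \(0,1,\dotsc,r'-1\). For such an element \(u\) and for \(v\in B\), let \(\kappa(u,v)\) be the length of
\[
[u,u+1]\cap[vz,(v+1)z].
\]
All other entries are zero. Each row of \(\kappa\) has sum \(1\). The column of \(v\) has sum \(z\) if \(v\in B\), and sum \(1\) otherwise. The common refinement of the two partitions of \([0,r']\) has fewer than \(r'+r\) intervals, so \(\kappa\) has fewer than \(Q+r\) nonzero entries.

Write \(\kappa_n(c,x)=\prod_{i=1}^n\kappa(c_i,x_i)\), and let \(N(c)\) be the number of \(x\in\zfld_q^n\) with \(\kappa_n(c,x)>0\). The average of \(N(c)\) over \(A^n\) is at most \((1+r/Q)^n\). After replacing \(\C\) by a suitable translate, we may thus assume that \(\sum_{c\in\C}N(c)\leq|\C|(1+r/Q)^n\). Then
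\[
\nu(x)=P(b(x))\,\frac{Q^n}{|\C|}\sum_{c\in\C}\kappa_n(c,x)
\]
is nonnegative and rational, and its support satisfies the stated bound.

Let \(f\) have degree at most \(t\), so that \(g(x)=P(b(x))f(x)\) has degree at most \(t+k\). Put \(G(c)=\sum_x\kappa_n(c,x)g(x)\). Because the rows of \(\kappa\) have sum \(1\), a summand of \(g\) depending on a given set of coordinates contributes to \(G\) a function of the same coordinates. So \(G\) has degree at most \(t+k\), and
\[
\sum_x\nu(x)f(x)=\frac{Q^n}{|\C|}\sum_{c\in\C}G(c)=\sum_{c\in A^n}G(c)=\sum_x z^{b(x)}g(x).
\]
The last step uses the column sums of \(\kappa\). This is (\ref{eqn:change}).
\eof

\section{A positive partition of unity}
\label{sec:partition}

Throughout this section, \(J\geq2\) is an integer, \(M=2^J\), and we are given real numbers \(y_a\), called {\em nodes}, with
\begin{equation}
a-J^{-4}\leq y_a<a\qquad\mbox{for } a=-M,\dotsc,M .
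\label{eqn:nodes}
\end{equation}
We put \(z_a=1+y_a/(8M)\).

Hermite interpolation at the points \(z_a\), with any multiplicities of sum greater than \(n\), yields polynomials satisfying (\ref{eqn:idea}). The task is to make them all positive. We will express the partial sums of (\ref{eqn:idea}) as integrals along vertical lines between consecutive nodes. Positivity follows if these integrals decrease as the line moves away from the origin. To arrange this, we use multiplicities proportional to
\[
e_a=|\{i\mid 0\leq i\leq J,\ |a|\leq2^i\}| .
\]
Note that \(1\leq e_a\leq J+1\). Forcing decay by a suitable logarithmic potential is familiar from the theory of fast decreasing polynomials \cite{ivanov}, although we need no result of that theory.

\subsection{A potential with decreasing minima}

For \(0\leq\sigma\leq\frac18\), and for real \(y\) with \(|y|\leq M+1\) that is not a node, define
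\begin{equation}
\Phi_\sigma(y)=8M\sigma\log\left(1+\frac y{8M}\right)-\sum_{a=-M}^Me_a\log|y-y_a| .
\label{eqn:Phi}
\end{equation}
Since \(1+y/(8M)\geq\frac34\), the first term has derivative in \([0,\frac16]\) and second derivative at least \(-1/(36M)\). For \(y_{-M}<y<y_M\) we have \(|y-y_a|\leq2M+1\) for all \(a\), and so
\begin{equation}
\Phi_\sigma''(y)\geq\frac1{2M+1}-\frac1{36M}>0 .
\label{eqn:convex}
\end{equation}
Also, \(\Phi_\sigma\) tends to \(+\infty\) at each node. Hence, for \(-M\leq a\leq M-1\), it has a unique critical point \(s_a=s_a(\sigma)\) in \((y_a,y_{a+1})\), where it takes its minimum on that interval. By (\ref{eqn:convex}) and the implicit function theorem, \(s_a\) is continuous in \(\sigma\). We write \(\phi_a=\Phi_\sigma(s_a)\).

\begin{LL}
\label{lemma:minima}
There is an absolute constant \(J_0\geq2\) such that, for \(J\geq J_0\), for all nodes satisfying (\ref{eqn:nodes}), and for \(0\leq\sigma\leq\frac18\), the following hold.

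1) \(a<s_a<a+1\) for \(-M\leq a\leq M-1\).

2) \(\phi_{a+1}\leq\phi_a-\frac14\) for \(0\leq a\leq M-2\), and \(\phi_{a-1}\leq\phi_a-\frac14\) for \(-M+1\leq a\leq-1\).

3) \(\max(\phi_{-1},\phi_0)\leq\Phi_\sigma(0)-1\).
\end{LL}

{\em Proof:}
All constants in this proof are absolute. If \(0<|y-y_c|\leq\frac14\) for some index \(c\), then \(|y-y_a|\geq|a-c|/2\) for \(a\neq c\). Therefore
\begin{equation}
\left|\Phi_\sigma'(y)+\frac{e_c}{y-y_c}\right|\leq\frac16+4(J+1)\sum_{i=1}^{2M}\frac1i\leq C_1J^2
\label{eqn:force}
\end{equation}
with a constant \(C_1\geq1\). Put \(d=1/(2C_1J^2)\). As \(e_c\geq1\) and \(2d\leq\frac14\), it follows that every \(s_a\) is at distance at least \(2d\) from every node. For large \(J\) we have \(J^{-4}\leq d/2\), and then
\begin{equation}
a+d\leq s_a\leq a+1-d .
\label{eqn:away}
\end{equation}
This proves 1).

For 2), we compare the given nodes with equally spaced ones. Let
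\[
W(y)=-\sum_{a=-M}^Me_a\log|y-a|=-\sum_{i=0}^J\ \sum_{|a|\leq2^i}\log|y-a| .
\]
Suppose that \(|y|<M\) and that \(y\) is at distance at least \(d\) from every integer. Then \(|y_a-a|/|y-a|\leq\frac12\) for all \(a\), and hence
\begin{equation}
\left|W(y)+\sum_{a}e_a\log|y-y_a|\right|
\leq\sum_a\frac{2(J+1)J^{-4}}{|y-a|}
\leq\frac{4(J+1)}{J^4}\left(\frac1d+\sum_{i=1}^{2M}\frac1i\right)=O\!\left(\frac1J\right).
\label{eqn:compare}
\end{equation}
For nonintegral \(y\in(0,M)\), telescoping gives
\[
W(y)-W(y+1)=\sum_{i=0}^J\log\frac{y+2^i+1}{|y-2^i|}.
\]
Every term is positive. The least \(i\geq0\) with \(2^i>y\) satisfies \(i\leq J\) and \(2^i\leq2y+1\), and its term is at least \(\log2\). Thus
\begin{equation}
W(y)-W(y+1)\geq\log2 .
\label{eqn:drop}
\end{equation}
Let \(0\leq a\leq M-2\). By (\ref{eqn:away}), the point \(s_a+1\) lies in \((y_{a+1},y_{a+2})\), and (\ref{eqn:compare}) applies at both \(s_a\) and \(s_a+1\). The first term of (\ref{eqn:Phi}) changes by at most \(\frac16\) between these points. So, for large \(J\),
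\[
\phi_{a+1}\leq\Phi_\sigma(s_a+1)\leq\phi_a-\log2+\frac16+O\!\left(\frac1J\right)\leq\phi_a-\frac14 .
\]
Since \(W\) is even, (\ref{eqn:drop}) also gives \(W(y)-W(y-1)\geq\log2\) for nonintegral \(y\in(-M,0)\). The same argument with \(s_a-1\) in place of \(s_a+1\) proves the other half of 2).

Finally, let \(u=\pm J^{-2}\). These two points lie in \((y_0,y_1)\) and \((y_{-1},y_0)\), respectively. The function \(\Phi_\sigma(y)+e_0\log|y-y_0|\) is smooth across \(y_0\). For large \(J\), (\ref{eqn:force}) shows that its values at \(0\) and \(u\) differ by at most \(C_1\). Since \(0<|y_0|\leq J^{-4}\),
\[
\Phi_\sigma(0)-\Phi_\sigma(u)\geq e_0\log\frac{|u-y_0|}{|y_0|}-C_1\geq\log(J^2-1)-C_1\geq1
\]
for large \(J\). This gives 3).
\eof

\subsection{Positivity of the residues}

\begin{PP}
\label{prop:partition}
Fix \(J\geq J_0\) and rational nodes satisfying (\ref{eqn:nodes}). For every sufficiently large even integer \(K\), there are polynomials \(P_a\), \(-M\leq a\leq M\), with rational coefficients and of degree less than \((J+1)K\), such that
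\[
P_a(j)>0\quad\mbox{for all } a,\qquad\mbox{and}\qquad\sum_{a=-M}^MP_a(j)z_a^{\,j}=1
\]
for every integer \(j\) with \(0\leq j\leq MK\).
\end{PP}

{\em Proof:}
For \(0\leq j\leq MK\), consider the rational function
\[
F_j(y)=\frac1y\left(1+\frac y{8M}\right)^{j}\prod_{a=-M}^M\left(1-\frac y{y_a}\right)^{-Ke_a}
\]
of a complex variable \(y\), and put \(T_a(j)=-\mathop{\mathrm{Res}}_{y=y_a}F_j(y)\). The \(i\)th derivative of \((1+y/(8M))^j\) at \(y_a\) equals \(j(j-1)\cdots(j-i+1)(8Mz_a)^{-i}z_a^{\,j}\), and the other factors of \(F_j\) do not involve \(j\). Hence
\[
T_a(j)=P_a(j)z_a^{\,j},
\]
where \(P_a\) is a polynomial with rational coefficients of degree less than \(Ke_a\leq(J+1)K\).

Since \(\sum_ae_a\geq2M+1\), we have \(F_j(y)=O(|y|^{-2})\) at infinity, so the residues of \(F_j\) have sum zero. The residue at \(0\) is \(1\). Therefore
\begin{equation}
\sum_{a=-M}^MT_a(j)=1 .
\label{eqn:sumone}
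\end{equation}
As \(z_a>0\), it remains to show that every \(T_a(j)\) is positive.

Put \(\sigma=j/(8MK)\in[0,\frac18]\) and \(s_a=s_a(\sigma)\). With \(\IU\) denoting the imaginary unit, define
\[
I_a=\frac1{2\pi}\int_{-\infty}^\infty F_j(s_a+\IU v)\,dv,\qquad -M\leq a\leq M-1 .
\]
By part 1) of Lemma~\ref{lemma:minima}, \(s_a\) is positive for \(a\geq0\) and negative for \(a<0\). Closing the contour on the side away from the origin, we find
\begin{equation}
I_a=\sum_{c>a}T_c(j)\quad(a\geq0),\qquad\qquad -I_a=\sum_{c\leq a}T_c(j)\quad(a<0).
\label{eqn:tails}
\end{equation}
In particular, \(I_a\) is real.

We evaluate \(I_a\) by the saddle point method. Write \(s=s_a\). Because \(K\) is even,
\[
F_j(s)=\frac1s\,e^{K(\phi_a-\Phi_\sigma(0))}.
\]
Moreover,
\[
\frac{F_j(s+\IU v)}{F_j(s)}=\frac{s}{s+\IU v}\,e^{K\Psi(v)},
\]
where, with principal values of the logarithm,
\[
\Psi(v)=8M\sigma\log\left(1+\frac{\IU v}{8M+s}\right)-\sum_ce_c\log\left(1+\frac{\IU v}{s-y_c}\right).
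\]
By (\ref{eqn:away}), \(s\) stays away from \(0\) and from the nodes, uniformly in \(\sigma\). Since \(\Phi_\sigma'(s)=0\), we have
\begin{equation}
\Psi(v)=-\tfrac12\Phi_\sigma''(s)v^2+O(|v|^3)\qquad(v\to0),
\label{eqn:local}
\end{equation}
uniformly in \(\sigma\). For a bound valid on the whole line, note that \(|s-y_c|\leq3M\leq8M+s\), that \(8M\sigma\leq M\), and that \(\sum_ce_c\geq2M+1\). Thus
\begin{equation}
\mathrm{Re}\,\Psi(v)\leq\frac{M-(2M+1)}2\log\left(1+\frac{v^2}{9M^2}\right)\leq-\log\left(1+\frac{v^2}{9M^2}\right).
\label{eqn:global}
\end{equation}
Substitute \(v=u/\sqrt K\) and let \(K\to\infty\). By (\ref{eqn:local}), the difference between \(F_j(s+\IU v)/F_j(s)\) and \(\exp(-\Phi_\sigma''(s)u^2/2)\) tends to zero, uniformly in \(j\) and in bounded \(u\). By (\ref{eqn:global}) and Bernoulli's inequality, the same ratio is bounded in modulus by the integrable function \((1+u^2/(9M^2))^{-1}\). Also, \(\Phi_\sigma''(s)\) lies between two positive constants independent of \(\sigma\). It follows that
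\begin{equation}
I_a=(1+o(1))\,\frac{e^{K(\phi_a-\Phi_\sigma(0))}}{s_a\sqrt{2\pi K\,\Phi_\sigma''(s_a)}}
\label{eqn:saddle}
\end{equation}
as \(K\to\infty\) through even integers, uniformly in \(a\) and in \(0\leq j\leq MK\).

The factors \(|s_a|\sqrt{\Phi_\sigma''(s_a)}\) are bounded above and below by positive constants independent of \(j\) and \(K\). So (\ref{eqn:saddle}) and parts 2) and 3) of Lemma~\ref{lemma:minima} show that, for all large even \(K\) and all \(0\leq j\leq MK\),
\[
\tfrac12>I_0>I_1>\cdots>I_{M-1}>0,\qquad\tfrac12>-I_{-1}>-I_{-2}>\cdots>-I_{-M}>0 .
\]
By (\ref{eqn:tails}), we get \(T_a(j)>0\) for all \(a\neq0\). By (\ref{eqn:sumone}), also \(T_0(j)=1-I_0+I_{-1}>0\).
\eof

\begin{RR}
{\em
Many nodes are necessary. If the \(z_a\) are distinct positive numbers other than \(1\), the exponential polynomial \(1-\sum_aP_a(x)z_a^x\) has at most \(\sum_a(\deg P_a+1)\) real zeros, by repeated use of Rolle's theorem. So (\ref{eqn:idea}) forces \(\sum_a(\deg P_a+1)\geq n+1\). For \(2M+1\) nodes, the degree bound in Proposition~\ref{prop:partition} is therefore optimal up to a factor \(O(\log M)\).
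}
\end{RR}

\section{An applicable upper bound for the rate function}
\label{sec:applicable}

To combine the two preceding sections, we need alphabet sizes that are covered by Lemma~\ref{lemma:AG} and lie close to an arithmetic progression centered at \(q\).

\begin{TT}
\label{thrm:applicable}
Let \(q\geq2\) be an integer. Suppose that \(J,r,w\in\nfld\) and \(M=2^J\) satisfy the two conditions

1) \(J\geq J_0\), \(r\leq q\), and \(w\geq13\);

2) for each integer \(a\) with \(|a|\leq M\), there is an integer \(m_a>1\) that has no prime factor less than \(w\) and satisfies
\begin{equation}
q+\frac r{8M}(a-J^{-4})\leq m_a^2<q+\frac r{8M}\,a .
\label{eqn:windows}
\end{equation}
Put
\[
E=\frac{J+2}M+\frac2{w-1}+\frac{2r}{q\log q}.
\]
Then, for all sufficiently large \(n\) and all \(1\leq t\leq n\), there is a weighted orthogonal array of strength \(t\) in \(\zfld_q^n\) with rational weights and size at most \(q^{t+En}\). In particular, \(S_q(\tau)\leq\tau+E\) for \(0<\tau<1\).
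\end{TT}

{\em Proof:}
Put \(Q_a=m_a^2\) and \(y_a=8M(Q_a-q)/r\). By (\ref{eqn:windows}), the \(y_a\) are rational nodes satisfying (\ref{eqn:nodes}), and
\[
z_a=1+\frac{y_a}{8M}=1+\frac{Q_a-q}r,\qquad|Q_a-q|\leq\frac r4 .
\]
Let \(K=2\lceil n/(2M)\rceil\) and \(k=(J+1)K\). Then \(n\leq MK\). For large \(n\), Proposition~\ref{prop:partition} provides polynomials \(P_a\) of degree less than \(k\) which are positive on \(\{0,1,\dotsc,n\}\) and satisfy (\ref{eqn:idea}). They do not depend on \(t\).

Assume also that \(n\geq2q\). By Lemma~\ref{lemma:AG}, there are abelian groups \(A_a\) of order \(Q_a\) and sets \(\C_a\subseteq A_a^n\) of strength \(t+k\) with
\[
|\C_a|\leq Q_a^{\,L},\qquad L=\min\left(n,\ t+k+\frac{2n}{w-1}\right).
\]
Apply Proposition~\ref{prop:change} to \(\C_a\) and \(P_a\), using the same set \(B\) for every \(a\), and call the resulting function \(\nu_a\). Define
\[
\mu=q^{-n}\sum_{a=-M}^M\nu_a .
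\]
This function is nonnegative and rational. If \(f\) has degree at most \(t\), then (\ref{eqn:change}) and (\ref{eqn:idea}) give
\[
\sum_x\mu(x)f(x)=q^{-n}\sum_xf(x)\sum_aP_a(b(x))z_a^{\,b(x)}=q^{-n}\sum_xf(x).
\]
By (\ref{eqn:strength}), \(\mu\) is a weighted orthogonal array of strength \(t\).

It remains to bound its size. Since \(L\leq n\) and \(3q/4\leq Q_a\leq q+r/4\), the support of \(\nu_a\) has at most
\[
Q_a^{\,L}\left(1+\frac r{Q_a}\right)^n\leq q^L\exp\left(\frac{rn}{4q}+\frac{4rn}{3q}\right)\leq q^Le^{2rn/q}
\]
elements. The logarithm to base \(q\) of the size of \(\mu\) is therefore at most
\[
t+k+\log_q(2M+1)+\frac{2n}{w-1}+\frac{2rn}{q\log q}.
\]
As \(k\leq(J+1)(n/M+2)\), we have \(k+\log_q(2M+1)\leq(J+2)n/M\) for large \(n\). The asserted bound follows.
\eof

The three terms of \(E\) are the costs of the polynomial weights, of the genera of the curves, and of the random change of alphabet. Making any of them smaller makes condition~2) harder to meet. Since the \(m_a\) need not be prime, a sieve bound is enough to verify that condition.

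\section{Proof of Theorem~\ref{thrm:main}}
\label{sec:proofmain}

Iwaniec \cite{iwaniec} proved that, for any \(k\geq2\) primes, a run of consecutive integers each divisible by at least one of them has length \(O((k\log k)^2)\), with an absolute implied constant. Applied to the \(O(w/\log w)\) primes up to \(w\), this gives the following.

\begin{PP}
\label{prop:iwaniec}
There is an absolute constant \(C_2\geq1\) such that, for every \(w\geq3\), each interval of length at least \(C_2w^2\) contains an integer with no prime factor less than \(w\).
\end{PP}

Let \(q\) be large, and put \(C_3=192C_2\). We apply Theorem~\ref{thrm:applicable} with
\[
J=\left\lceil\tfrac18\log_2q\right\rceil,\qquad
w=\left\lceil\frac{q^{1/8}}{\log q}\right\rceil,\qquad
r=\left\lceil C_3\,q^{7/8}(\log q)^2\right\rceil .
\]
For large \(q\), condition~1) holds, and we also have
\[
q^{1/8}\leq M<2q^{1/8},\qquad J+2\leq\log q,\qquad w\leq\frac{2q^{1/8}}{\log q}.
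\]

We check condition~2). For \(|a|\leq M\), write the range of \(m_a^2\) in (\ref{eqn:windows}) as \([U,V)\). Then \(3q/4\leq U<V\leq5q/4\) and \(V-U=r/(8MJ^4)\). Hence
\[
\sqrt V-\sqrt U\geq\frac{V-U}{3\sqrt q}=\frac r{24MJ^4\sqrt q}\geq\frac{C_3\,q^{1/4}}{48(\log q)^2}\geq\frac{C_3}{192}\,w^2=C_2w^2 .
\]
By Proposition~\ref{prop:iwaniec}, the interval \([\sqrt U,\sqrt V)\) contains an integer \(m_a\) with no prime factor less than \(w\). It satisfies \(m_a>1\) and (\ref{eqn:windows}).

Theorem~\ref{thrm:applicable} therefore applies for all \(q\) beyond an absolute constant \(q_0\). Increasing \(q_0\) if necessary, we have
\[
E=\frac{J+2}M+\frac2{w-1}+\frac{2r}{q\log q}\leq(4+3C_3)\,\frac{\log q}{q^{1/8}} .
\]
This proves the theorem for \(q>q_0\). Choose \(C\geq4+3C_3\) so large that \(Cq^{-1/8}\log q\geq1\) for \(2\leq q\leq q_0\). For those \(q\), the uniform distribution on \(\zfld_q^n\) has the required size.
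\eof

\begin{RR}
{\em
Suppose, as is conjectured, that the gap after each prime \(p\) is \(O(p^\ve)\) for every \(\ve>0\). Then, for small fixed \(\ve>0\) and large \(q\), Theorem~\ref{thrm:applicable} applies with primes \(m_a\) and with \(J=\lceil\frac14\log_2q\rceil\), \(r=\lceil q^{3/4+\ve}\rceil\), and \(w=\lfloor\sqrt q/2\rfloor\). Under this hypothesis, \(1/8\) can be replaced in Theorem~\ref{thrm:main} by any fixed number less than \(1/4\).
}
\end{RR}

\section{Proofs of Theorem~\ref{thrm:GV} and Theorem~\ref{thrm:growth}}
\label{sec:proofothers}

For \(q>1/\ve\) and \(\ve\leq\tau\leq1-\ve\), the definition (\ref{eqn:GV}) gives
\[
\SGV-\tau=\frac1{\log q}\left(h(\tau)-\tau\log\frac q{q-1}\right)\geq\frac1{\log q}\left(h(\ve)-\frac1{q-1}\right).
\]
The right-hand side exceeds \(Cq^{-1/8}\log q\) once \(q\) is large in terms of \(\ve\). Theorem~\ref{thrm:GV} now follows from (\ref{eqn:main}).
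\eof

The inequality \(\eta^\perp(\tau)\geq\frac18\) is also immediate from (\ref{eqn:main}). For \(\eta^\perp(\tau)\leq1\), it suffices to show that
\begin{equation}
S_q(\tau)\geq\tau+\frac\tau{q-1}\qquad\mbox{for } 0<\tau<1-q^{-1}.
\label{eqn:plotkin}
\end{equation}
This is an asymptotic form of the dual Plotkin bound of Friedman \cite{friedman} and Bierbrauer \cite{bierbrauer}. We recall the argument to show that it allows weights.

Let \(\mu\) have strength \(t=\lceil\tau n\rceil\) in \(\zfld_q^n\), and put \(n'=\lfloor qt/(q-1)\rfloor\). For large \(n\) we have \(t\leq n'\leq n\). Project \(\mu\) to the first \(n'\) coordinates, and let \(f\) be the density of the projection with respect to the uniform probability measure on \(\zfld_q^{n'}\). Inner products and norms refer to that measure. We have \(f=1+g\), where \(g\) is a combination of characters of \((\zfld/q\zfld)^{n'}\) of Hamming weight at least \(t+1\).

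The adjacency operator \(\Gamma\) of the Hamming graph multiplies a character of weight \(i\) by \(n'(q-1)-qi\). This is at most \(-q\) when \(i\geq t+1\). Since \(f\geq0\),
\[
0\leq\langle f,\Gamma f\rangle\leq n'(q-1)-q\|g\|^2 ,
\]
and so \(\|f\|^2=1+\|g\|^2\leq1+n'\). By the Cauchy--Schwarz inequality, \(f\) is nonzero on at least \(q^{n'}/(1+n')\) words. The size of \(\mu\) is at least as large. Letting \(n\to\infty\) gives (\ref{eqn:plotkin}), and Theorem~\ref{thrm:growth} follows.
\eof

\begin{thebibliography}{99}
\small

\bibitem{bbgs}
A.~Bassa, P.~Beelen, A.~Garcia, and H.~Stichtenoth,
Towers of function fields over non-prime finite fields,
{\em Mosc. Math. J.} 15 (2015), 1--29.

\bibitem{bierbrauer}
J.~Bierbrauer,
Bounds on orthogonal arrays and resilient functions,
{\em J. Combin. Des.} 3 (1995), 179--183.

\bibitem{delsarte}
P.~Delsarte,
An algebraic approach to the association schemes of coding theory,
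{\em Philips Res. Rep. Suppl.} 10 (1973).

\bibitem{friedman}
J.~Friedman,
On the bit extraction problem,
{\em Proc. 33rd IEEE Symposium on Foundations of Computer Science} (1992), 314--319.

\bibitem{harvey}
N.~Harvey and A.~Sahami,
Explicit orthogonal arrays and universal hashing with arbitrary parameters,
arXiv:2405.08787 (2024).

\bibitem{ihara}
Y.~Ihara,
Some remarks on the number of rational points of algebraic curves over finite fields,
{\em J. Fac. Sci. Univ. Tokyo Sect. IA Math.} 28 (1981), 721--724.

\bibitem{ivanov}
K.~G.~Ivanov and V.~Totik,
Fast decreasing polynomials,
{\em Constr. Approx.} 6 (1990), 1--20.

\bibitem{iwaniec}
H.~Iwaniec,
On the problem of Jacobsthal,
{\em Demonstratio Math.} 11 (1978), 225--231.

\bibitem{koller}
D.~Koller and N.~Megiddo,
Constructing small sample spaces satisfying given constraints,
{\em SIAM J. Discrete Math.} 7 (1994), 260--274.

\bibitem{klp}
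G.~Kuperberg, S.~Lovett, and R.~Peled,
Probabilistic existence of regular combinatorial structures,
{\em Geom. Funct. Anal.} 27 (2017), 919--972.

\bibitem{levenshtein}
V.~I.~Levenshtein,
Universal bounds for codes and designs,
in {\em Handbook of Coding Theory}, Vol.~I, North-Holland, 1998, 499--648.

\bibitem{liang}
X.-B.~Liang,
The \(q\)-ary Gilbert--Varshamov bound can be improved for all but finitely many positive integers \(q\),
arXiv:2403.08727 (2024).

\bibitem{nozaki}
H.~Nozaki and M.~Sawa,
Algebro-combinatorial generalizations of the Victoir method for constructing weighted designs,
arXiv:2505.12829 (2025).

\bibitem{serre}
J.-P.~Serre,
Sur le nombre des points rationnels d'une courbe alg\'ebrique sur un corps fini,
{\em C. R. Acad. Sci. Paris S\'er. I Math.} 296 (1983), 397--402.

\bibitem{tvz}
M.~A.~Tsfasman, S.~G.~Vladut, and Th.~Zink,
Modular curves, Shimura curves, and Goppa codes, better than Varshamov--Gilbert bound,
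{\em Math. Nachr.} 109 (1982), 21--28.

\bibitem{varshamov}
R.~R.~Varshamov,
Estimate of the number of signals in error correcting codes,
{\em Dokl. Akad. Nauk SSSR} 117 (1957), 739--741.

\bibitem{yuan}
C.~Yuan and R.~Zhu,
A \(\Theta(n)\)-multiplicative improvement of the Gilbert--Varshamov bound for linear and quantum codes,
arXiv:2611.16447 (2026).

\bibitem{zinoviev}
V.~A.~Zinoviev and S.~N.~Litsyn,
Codes that exceed the Gilbert bound,
{\em Problemy Peredachi Informatsii} 21 (1985), no.~1.

\end{thebibliography}

\end{document}
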